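# The capacity of adaptive spinners at every depth, and lower bounds for computing with transcendental gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many essentially different matrices a structured layer with $P$ learned weights can express. The fixed transforms, depth, width and weight magnitudes are arbitrary, and feedback is allowed. Among $n\times n$ contractions at relative Frobenius resolution $\varepsilon$, the logarithm of this number is $O(P\log(2+P/(\varepsilon^2n)))$. The bound is sharp: to leading order, no architecture has more capacity than a single diagonal with the same number of weights.

Applied to derivatives, the bound replaces the component counting in Ben-Or's theorem. We prove that deciding whether $n$ real numbers are distinct takes $\Omega(n\log n/\log\log n)$ steps, even if linear maps are free and $\exp$, $\log$ and every other smooth binary function of an o-minimal structure cost one step. For set equality the same bound holds with all real-analytic binary gates and the floor function. Sorting shows that both bounds are tight up to the factor $\log\log n$. To our knowledge, no superlinear bound was known for either problem once $\exp$ is allowed. We also show that the resultant needs $\Omega(n\log n/\log\log n)$ additions when multiplications are free.

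## 1 Introduction

Many compact learning architectures replace a dense matrix by fixed transforms interleaved with learned diagonals. Examples include Deep Fried networks [Yang et al., 2015], ACDC layers [Moczulski et al., 2016], Toeplitz-like layers [Sindhwani et al., 2015] and the *structured spinners* of Bojarski et al. [2017], such as $\mathbf{HD}_3\mathbf{HD}_2\mathbf{HD}_1$. Bojarski et al. explained the success of these layers through their capacity. They showed that a spinner can reproduce a dense layer on data of low intrinsic dimension.

This raises a general question. If the fixed transforms and the wiring can be chosen freely, how much can $P$ weights express?

Counting parameters does not answer it, because a weight has unlimited precision. Norm-based bounds deteriorate with the depth and the size of the weights. Bounds based on sign patterns allow each weight about $\log n$ bits. That logarithm matters: it leaves open whether $O(n)$ weights can encode all $n!$ permutations.

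In this paper we remove the logarithm. The key contributions are:

- **A sharp capacity theorem** (Theorems 1 and 2). A weight carries $O(\log(2+P/(\varepsilon^2n)))$ bits in every architecture. For $P=O(n)$ and fixed accuracy, this is a constant.
- **A lower bound for nonlinear computation** (Theorem 3). The depth needed to decide a set is bounded below in terms of the number of well-separated directions of its faces. The bound does not depend on the degree, or any other complexity measure, of the gates.
- **Bounds of order $n\log n/\log\log n$ for concrete problems** (Theorems 4–7). These cover universal structured layers, distinctness and set equality with transcendental gates, and additive complexity.

The capacity proof compares the graphs of matrices through their minors. The nonlinear results come from differentiating a penalized nearest-point map, whose derivative is a structured matrix with few weights. All proofs are in the Supplement.

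## 2 Related work

Recent work on random spinners compares them with uniform rotations [Ben-Basat et al., 2026; Zilca and Mendelson, 2026]. In the adaptive setting, kaleidoscope matrices [Dao et al., 2020] represent all sparse matrices with logarithmic overhead. Their routing step is the network of Beneš [1964].

General capacity bounds come from sign patterns [Warren, 1968], which give $O(P\log(n/\varepsilon))$ here, or from bounds on the weights [Bartlett et al., 2017; Deng et al., 2026].

The closest technique is that of Shoup and Smolensky [1996], who bound the dimension spanned by products of matrix entries. It restricts the depth, as do its developments by Kumar and Volk [2019] and Narayanan [2026]. We use products of minors, whose degree in each weight does not grow with depth. We combine them with the tensor-power argument for nearly orthogonal vectors [Welch, 1974; Alon, 2009].

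The Walsh–Hadamard transform is now known to have linear circuit complexity $\Theta(n\sqrt{\log n})$, by results of OpenAI and Alman as reported by Ye [2026]; see also Tomar [2026]. By linearization, that lower bound extends to circuits of smooth binary gates. It charges for fixed linear operations, which are free in our models.

Ben-Or [1983] proved $\Omega(n\log n)$ for distinctness, disjointness and set equality in algebraic computation trees by counting connected components. Grigoriev, Karpinski and Vorobjov [1997] counted faces instead. For trees with Pfaffian gates such as $\exp$, Grigoriev and Vorobjov [1996] obtained $\Omega(\sqrt{\log N})$ for polyhedra with a sufficiently large number $N$ of faces. At $N=n^{O(n)}$, a bound of this form is sublinear.

Strassen [1973] and Baur and Strassen [1983] proved $\Omega(n\log n)$ bounds on multiplications for the elementary symmetric polynomials and the resultant. Classical bounds on additions count real zeros or free parameters [Bürgisser et al., 1997]. We know of no earlier superlinear bound on additions for these polynomials.

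## 3 The family of *Spinner Networks*

We write $\mathbf D_\theta$ for the diagonal matrix with diagonal $\theta$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm. A *contraction* is a matrix with $\|\mathbf M\|_2\le1$. The orthogonal projector onto a subspace $L$ is $\Pi_L$. The permutation matrix $\mathbf P_\pi$ sends $e_i$ to $e_{\pi(i)}$.

> **Definition 1 (spinner network).** A spinner network with $P\ge1$ weights consists of fixed complex matrices $\mathbf A,\mathbf B,\mathbf C,\mathbf E$ of sizes $m\times n$, $m\times P$, $P\times P$, $P\times n$. Given $\theta\in\mathbb C^P$, it maps $x$ to $y$ by
> $$u=\mathbf Ex+\mathbf{CD}_\theta u,\qquad y=\mathbf Ax+\mathbf{BD}_\theta u .$$
> Whenever $\mathbf I-\mathbf{CD}_\theta$ is invertible, its matrix is
> $$\mathbf M(\theta)=\mathbf A+\mathbf{BD}_\theta(\mathbf I-\mathbf{CD}_\theta)^{-1}\mathbf E .$$
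> Its *family* $\mathcal F$ is the closure of the set of these matrices.

This is the linear fractional representation of control theory.

**Lemma 1.**

(a) Every acyclic program made of fixed linear maps and $P$ multiplications of a scalar signal by a weight is a spinner network with $P$ weights.

(b) Transposes and products of spinner networks are spinner networks. In a product, the numbers of weights add.

(c) If $m=n$ and $\mathbf M(0)=0$, there is a network with $P$ weights whose matrix is $(\mathbf I+\mathbf M(\theta))^{-1}$ whenever this is defined.

**Remark 1.** The spinner $\mathbf{HD}_k\cdots\mathbf{HD}_1$ has $kn$ weights. After diagonalizing circulants, Toeplitz matrices need $2n$ weights, and Toeplitz-like matrices of displacement rank $r$ need $2rn$. A parameter used in several places counts once for each use.

### 3.1 The role of the graph of a matrix

Let $\Gamma(\mathbf M)=\{(x,\mathbf Mx)\}$ be the graph of $\mathbf M$.

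**Definition 2 (graph distance).** $\Delta(\mathbf M,\mathbf M')=\|\Pi_{\Gamma(\mathbf M)}-\Pi_{\Gamma(\mathbf M')}\|_F/\sqrt2$.

This metric tolerates both small errors and low-rank errors. On contractions it is equivalent to the Frobenius distance.

**Lemma 2.** We have $\Delta(\mathbf M,\mathbf M')\le\|\mathbf M-\mathbf M'\|_F$ and $\Delta(\mathbf M,\mathbf M')^2\le\operatorname{rank}(\mathbf M-\mathbf M')$. If both matrices are contractions, then $\Delta(\mathbf M,\mathbf M')\ge\frac12\|\mathbf M-\mathbf M'\|_F$.

### 3.2 Adding nonlinear gates and branching

**Definition 3 (computation tree).** A computation tree on inputs $z\in\mathbb R^d$ is a finite tree with accepting and rejecting leaves and two kinds of inner nodes.

- A *gate* computes $\varphi(\ell,\ell')$, where $\varphi$ is a $C^2$ function on an open set $\Omega\subseteq\mathbb R^2$. Every input reaching the node must satisfy $(\ell,\ell')\in\Omega$.
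- A *test* branches three ways on the sign of $\ell$.

Here $\ell,\ell'$ are arbitrary affine forms, attached to the node, in $z$ and the values computed earlier on the path. The depth counts gates and tests.

The tree is *tame* if all its gates are definable in one o-minimal expansion of the real field. Such a structure is a class of sets that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains only finite unions of points and intervals in $\mathbb R$.

**Remark 2.** One such structure contains arithmetic, roots, $\exp$, $\log$, $\arctan$, $\operatorname{erf}$ and every analytic function restricted to a compact box in its domain [van den Dries and Miller, 1994; Speissegger, 1999]. For example, take a network with $s$ sigmoid, GELU or ReLU units and arbitrary dense layers, followed by a sign test. It is a tame tree of depth $s+1$.

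## 4 Theoretical results

### 4.1 Linear setting

**Theorem 1 (capacity).** Let $\mathcal F$ be the family of a spinner network with $P$ weights. Suppose that $N$ members of $\mathcal F$ have pairwise graph distance at least $\rho>0$, and put $\kappa=2P/\rho^2$. Then
$$N\le\bigl(2+2\kappa\ln(2+\kappa)\bigr)^P\le(2+\kappa)^{2P}.$$
In particular, if $N$ contractions in $\mathcal F$ have pairwise Frobenius distance at least $\varepsilon\sqrt n$, then
$$\ln N\le2P\ln\Bigl(2+\frac{8P}{\varepsilon^2n}\Bigr).\tag{1}$$

In (1) only the final matrix must be a contraction. The weights and internal signals may be arbitrarily large.

**Theorem 2 (sharpness).**

(a) For all $P$ and $\rho$, at least $(\kappa/(8e))^P$ complex diagonal $P\times P$ matrices have pairwise graph distance at least $\rho$. Hence the largest $\ln N$ over all networks with $P$ weights is $(1+o(1))P\ln\kappa$ as $\kappa\to\infty$.

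(b) There is an absolute constant $C$ with the following property. Let $k\ge1$ and $0<\varepsilon\le\frac12$, and let $n\ge Ck^2\varepsilon^{-2}\ln(k/\varepsilon)$ be even. For some unitary $n\times n$ matrices $\mathbf G_1,\dots,\mathbf G_k$, the family $\mathbf G_k\mathbf D_k\cdots\mathbf G_1\mathbf D_1$ contains at least $(k/(205\varepsilon^2))^{kn/4}$ unitary matrices at pairwise Frobenius distance at least $\varepsilon\sqrt n$.

Part (b) has $P=kn$. It shows that the logarithm of $P/n$ in (1) is needed even at fixed accuracy.

### 4.2 Nonlinear setting

We need one more definition.

**Definition 4 (exposed subspace).** A set $X\subseteq\mathbb R^d$ *exposes* a linear subspace $L$ if there are

- an open semialgebraic set $O$ with $X\cap\partial O=\emptyset$,
- a closed $d$-dimensional cube $Q$, and
- an affine map $p$ with linear part $\Pi_L$,

such that, for every $z\in Q$, the unique point of $\overline{X\cap O}$ nearest to $z$ is $p(z)$.

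For example, a convex polyhedron exposes the direction space of each of its faces. The set $O$ lets us examine one component of $X$ at a time.

**Theorem 3 (faces force depth).** Suppose that a tame tree of depth $T\ge1$ decides $X$. If $X$ exposes $N$ subspaces whose projectors have pairwise Frobenius distance at least $r$, then
$$\ln N\le T\ln3+16\,T\ln\Bigl(2+\frac{64T}{r^2}\Bigr).$$

The constants do not depend on the gates or on the o-minimal structure. Component counting cannot give such a statement, since a single polynomial gate can have arbitrarily many zeros.

## 5 Applications

### 5.1 Universal structured layers

A layer meant to subsume all fast matrices must at least approximate the permutation matrices. The next theorem rules this out for $O(n)$ weights, even with a free low-rank correction.

**Theorem 4.** Let $\mathcal F$ be the family of a network with $P$ weights. Suppose that every $n\times n$ permutation matrix can be written as $\mathbf M+\mathbf R+\mathbf Z$ with $\mathbf M\in\mathcal F$, $\operatorname{rank}\mathbf R\le n/100$ and $\|\mathbf Z\|_F\le\sqrt n/10$. Then
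$$P\ge\bigl(\tfrac12-o(1)\bigr)\frac{n\ln n}{\ln\ln n}.$$

The Beneš network realizes all permutations with $O(n\log n)$ weights.

### 5.2 Distinctness and set equality

**Theorem 5.** A tame tree that decides any one of the following problems on all real inputs has depth $\Omega(n\log n/\log\log n)$:

1. whether $z_1,\dots,z_n$ are pairwise distinct;
2. whether $\{x_1,\dots,x_n\}\cap\{y_1,\dots,y_n\}=\emptyset$;
3. whether $\{x_1,\dots,x_n\}=\{y_1,\dots,y_n\}$.

The implied constant is absolute.

The bound passes to every problem that decides distinctness with $O(n)$ further steps. These include sorting, closest pair and all nearest neighbors. By Remark 2, it also bounds the number of neurons in a network that detects duplicates exactly.

For set equality, tameness can be dropped. In particular, the unrestricted sine is allowed.

**Theorem 6.** Allow as gates all real-analytic functions on open subsets of $\mathbb R^2$, together with the floor function. A tree that decides set equality still has depth $\Omega(n\log n/\log\log n)$.

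### 5.3 The number of additions

**Theorem 7.** Consider arithmetic circuits over $\mathbb C$ with free constants, multiplications and divisions. Computing the resultant $\prod_{i,j\le n}(x_i-y_j)$ requires $\Omega(n\log n/\log\log n)$ additions and subtractions. So does computing all elementary symmetric polynomials in $n$ variables.

**Remark 3 (limits of the results).** We do not know whether the factor $\log\log n$ can be removed from Theorems 4–7. By Theorem 2(b), a better general capacity bound cannot remove it. Our trees are deterministic, must be correct on all real inputs, and cannot use a computed number as a memory address. Determinism is essential for set equality: multisets can be compared by evaluating two polynomials at a random point, and our proofs apply to multiset equality as well.

## References

- N. Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
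- P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NIPS*.
- W. Baur, V. Strassen (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.
- R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik (2026). Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.
- V. Beneš (1964). Optimal rearrangeable multistage connecting networks. *Bell Syst. Tech. J.* 43.
- M. Ben-Or (1983). Lower bounds for algebraic computation trees. *STOC*.
- M. Bojarski et al. (2017). Structured adaptive and random spinners for fast machine learning computations. *AISTATS*; arXiv:1610.06209.
- P. Bürgisser, M. Clausen, M. A. Shokrollahi (1997). *Algebraic Complexity Theory*. Springer.
- T. Dao et al. (2020). Kaleidoscope: an efficient, learnable representation for all structured linear maps. *ICLR*.
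- R. Deng, G. Shen, T. Xiong (2026). Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- L. van den Dries, C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- D. Grigoriev, M. Karpinski, N. Vorobjov (1997). Lower bound on testing membership to a polyhedron by algebraic decision and computation trees. *Discrete Comput. Geom.* 17.
- D. Grigoriev, N. Vorobjov (1996). Complexity lower bounds for computation trees with elementary transcendental function gates. *Theoret. Comput. Sci.* 157.
- M. Kumar, B. L. Volk (2019). Lower bounds for matrix factorization. arXiv:1904.01182.
- E. Meckes, M. Meckes (2013). Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18.
- M. Moczulski, M. Denil, J. Appleyard, N. de Freitas (2016). ACDC: a structured efficient linear layer. *ICLR*.
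- A. K. Narayanan (2026). Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848.
- V. Shoup, R. Smolensky (1996). Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6.
- V. Sindhwani, T. Sainath, S. Kumar (2015). Structured transforms for small-footprint deep learning. *NIPS*.
- P. Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- V. Strassen (1973). Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20.
- T. S. Tomar (2026). Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- L. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20.
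- Z. Yang et al. (2015). Deep fried convnets. *ICCV*.
- L. Ye (2026). Depth–size tradeoffs for the Walsh–Hadamard transform. arXiv:2612.27217.
- T. Zilca, G. Mendelson (2026). Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.

---

# Supplementary Material

## S.1 Capacity of spinner networks

### S.1.1 Proof of Lemma 1

(a) Let $u_j$ be the signal entering the $j$th multiplication. It is a fixed linear combination of the inputs and the products $\theta_iu_i$ with $i<j$. Likewise, each output is a fixed linear combination of the inputs and all these products. This is Definition 1 with $\mathbf C$ strictly lower triangular.

(b) For transposes,
$$\mathbf M^T=\mathbf A^T+\mathbf E^T\mathbf D_\theta(\mathbf I-\mathbf C^T\mathbf D_\theta)^{-1}\mathbf B^T.$$
For a product, substitute the output equation of the first network into the equations of the second. The new $\mathbf C$ is block triangular, so the product network is defined wherever both factors are.

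(c) Here $\mathbf A=0$. The equation $y+\mathbf M(\theta)y=x$ becomes
$$y=x-\mathbf{BD}_\theta u,\qquad u=\mathbf Ex+(\mathbf C-\mathbf{EB})\mathbf D_\theta u .$$
This network is defined at the required points, because
$$\det(\mathbf I-(\mathbf C-\mathbf{EB})\mathbf D_\theta)=\det(\mathbf I-\mathbf{CD}_\theta)\det(\mathbf I+\mathbf M(\theta)).\qquad\square$$

### S.1.2 Proof of Lemma 2

Put
$$\mathbf V_{\mathbf M}=\begin{pmatrix}\mathbf I\\ \mathbf M\end{pmatrix}(\mathbf I+\mathbf M^*\mathbf M)^{-1/2},\qquad \mathbf W_{\mathbf M}=(\mathbf I+\mathbf{MM}^*)^{-1/2}\begin{pmatrix}-\mathbf M&\mathbf I\end{pmatrix}.$$
The columns of $\mathbf V_{\mathbf M}$ are an orthonormal basis of $\Gamma(\mathbf M)$. The columns of $\mathbf W_{\mathbf M}^*$ are an orthonormal basis of its orthogonal complement. Hence
$$\Delta(\mathbf M,\mathbf M')^2=n-\|\mathbf V_{\mathbf M'}^*\mathbf V_{\mathbf M}\|_F^2=\|\mathbf W_{\mathbf M'}\mathbf V_{\mathbf M}\|_F^2.\tag{2}$$
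The last matrix is a contraction, and it equals
$$(\mathbf I+\mathbf M'\mathbf M'^*)^{-1/2}(\mathbf M-\mathbf M')(\mathbf I+\mathbf M^*\mathbf M)^{-1/2}.$$
This gives the rank bound. The singular values of the two outer factors are at most $1$, and at least $1/\sqrt2$ when $\mathbf M,\mathbf M'$ are contractions. This gives the other two bounds. $\square$

### S.1.3 Proof of Theorem 1

Let $\psi(\mathbf M)$ be the vector of all $n\times n$ minors of $\mathbf V_{\mathbf M}$. It depends continuously on $\mathbf M$.

*Distant matrices give nearly orthogonal vectors.* By the Cauchy–Binet formula,
$$\langle\psi(\mathbf M'),\psi(\mathbf M)\rangle=\det(\mathbf V_{\mathbf M'}^*\mathbf V_{\mathbf M}).$$
In particular, $\psi(\mathbf M)$ is a unit vector. Let $\sigma_i$ be the singular values of $\mathbf V_{\mathbf M'}^*\mathbf V_{\mathbf M}$. From $\sigma^2\le e^{\sigma^2-1}$ and (2),
$$|\langle\psi(\mathbf M'),\psi(\mathbf M)\rangle|=\prod_i\sigma_i\le e^{-\Delta(\mathbf M,\mathbf M')^2/2}.\tag{3}$$

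*Tensor powers lie in a small space.* Up to fixed signs and a common scalar, the coordinates of $\psi(\mathbf M)$ are the square minors $\det\mathbf M_{I,J}$, including the empty minor $1$. Let $\mathbf B_I$ consist of the rows of $\mathbf B$ indexed by $I$, and $\mathbf E_J$ of the columns of $\mathbf E$ indexed by $J$. The Schur complement formula gives
$$\det(\mathbf I-\mathbf{CD}_\theta)\,\det\mathbf M(\theta)_{I,J}=\det\begin{pmatrix}\mathbf I-\mathbf{CD}_\theta&-\mathbf E_J\\ \mathbf B_I\mathbf D_\theta&\mathbf A_{I,J}\end{pmatrix}.$$
On the right, $\theta_j$ occurs only in column $j$, and affinely. So $\psi(\mathbf M(\theta))$ is a scalar multiple of a vector polynomial of degree at most one in each weight.

The $t$th tensor power of that polynomial has at most $(t+1)^P$ coefficient vectors. Their span contains $\psi(\mathbf M(\theta))^{\otimes t}$. By continuity, it contains $\psi(\mathbf M)^{\otimes t}$ for every $\mathbf M\in\mathcal F$.

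*Conclusion.* Let $t$ be a positive integer with $t>\kappa\ln(1+t)$. Equivalently,
$$(t+1)^Pe^{-t\rho^2/2}<1.$$
Suppose that $N>(t+1)^P$, and take $(t+1)^P+1$ of the given matrices. By (3), the Gram matrix of their vectors $\psi^{\otimes t}$ is strictly diagonally dominant. These vectors are therefore independent, which contradicts the dimension bound. Thus $N\le(t+1)^P$.

It remains to choose $t$. Put $t_0=2\kappa\ln(2+\kappa)$. Since $\ln x\le x/2$, we have $1+t_0\le(1+\kappa)^2$, and so $\kappa\ln(1+t_0)<t_0$. The function $t/\ln(1+t)$ is increasing, so $t=\lceil t_0\rceil$ is admissible. Finally, $t+1\le2+t_0\le(2+\kappa)^2$.

For (1), apply Lemma 2 and take $\rho=\varepsilon\sqrt n/2$. $\square$

### S.1.4 Proof of Theorem 2

(a) Take a maximal $2\rho$-separated subset of the unit polydisc in $\mathbb C^P$. Balls of radius $2\rho$ about its points cover the polydisc. Comparing volumes, it has at least $P!/(4\rho^2)^P\ge(\kappa/(8e))^P$ points. Now apply Lemma 2.

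(b) For $\alpha=(\alpha_1,\dots,\alpha_k)\in([0,1]^{n/2})^k$, let $\mathbf D_l$ have diagonal $(e^{i\alpha_l},e^{-i\alpha_l})$. Write $\mathbf U_\alpha=\mathbf G_k\mathbf D_k\cdots\mathbf G_1\mathbf D_1$.

A ball of radius $r$ in $\mathbb R^q$ has volume at most $(2\pi er^2/q)^{q/2}$. Since $24\pi e<205$, we can choose
$$N=\bigl\lceil(k/(205\varepsilon^2))^{kn/4}\bigr\rceil$$
points $\alpha$ with pairwise squared distance at least $6\varepsilon^2n$.

Draw the $\mathbf G_l$ independently from Haar measure. Fix two chosen points, with difference $\delta=\alpha'-\alpha$. For $|x|\le1$ we have $0\le\cos x\le1-x^2/3$, so
$$0\le a_l:=\tfrac1n\operatorname{tr}(\mathbf D_l^*\mathbf D_l')\le e^{-2|\delta_l|^2/(3n)}.$$
Let $f=\|\mathbf U_\alpha-\mathbf U_{\alpha'}\|_F$. Repeated use of $\mathbb E[\mathbf G^*\mathbf{XG}]=(\operatorname{tr}\mathbf X/n)\mathbf I$ gives
$$\mathbb Ef^2=2n\Bigl(1-\prod_la_l\Bigr)\ge2n(1-e^{-4\varepsilon^2})\ge4\varepsilon^2n.$$

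We use the following concentration theorem [Meckes and Meckes, 2013]. If $f$ is $\Lambda$-Lipschitz on $U(n)^k$ for the $\ell_2$-sum of Frobenius metrics, then
$$\mathbb P[|f-\mathbb Ef|\ge x]\le2e^{-cnx^2/\Lambda^2}$$
for an absolute $c>0$.

Here $\Lambda=2\sqrt k$. Thus $\operatorname{Var}f=O(k/n)$, and $\mathbb Ef\ge\frac32\varepsilon\sqrt n$ when $C$ is large. It follows that
$$\mathbb P[f<\varepsilon\sqrt n]\le2e^{-c\varepsilon^2n^2/(16k)}.$$
There are at most $e^{O(kn\ln(k/\varepsilon))}$ pairs. For large $C$, a union bound completes the proof. $\square$

## S.2 Nonlinear computation

### S.2.1 Proof of Theorem 3

We first give an overview. At a leaf of the tree, replace the inequality tests by barriers and the equality tests by penalties, and call their sum $\Psi$. Minimizing $\frac12|z-y|^2+\Psi(y)$ over $y$ approximates the nearest-point map of the leaf. The derivative of the minimizer is $(\mathbf I+\nabla^2\Psi)^{-1}$, which is a spinner network with $O(T)$ weights. Tameness turns approximation of the maps into approximation of their derivatives. Every exposed projector therefore lies in the family of that network, and Theorem 1 applies.

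We use three standard facts about an o-minimal expansion of the real field [van den Dries, 1998, Chapters 3, 6 and 7].

- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** For a definable family of real functions on an interval, there is a number $K_0$ such that each member is monotone on each of at most $K_0$ open intervals, which cover all but finitely many points.
- **(O3)** A definable map on an open set is $C^1$ off a closed null set. A definable set of positive measure has nonempty interior.

A *wiring* $w$ with $s$ gates is a list of affine maps $a_j(z,v_1,\dots,v_{j-1})\in\mathbb R^2$ for $j\le s$. A choice of gates $\varphi_j$ then defines functions $v_j(z)=\varphi_j(a_j)$.

The next lemma is a second-order form of the differentiation argument of Baur and Strassen [1983].

**Lemma 3.** For every wiring $w$ with $s$ gates there is a spinner network with $8s$ weights whose family $\mathcal F_w$ has the following property. For all $C^2$ functions $\varphi_j$ and $h_j$, the function $\Psi=\sum_jh_j(v_j)$ satisfies
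$$(\mathbf I+\nabla^2\Psi(z))^{-1}\in\mathcal F_w$$
wherever the left side exists. The same holds for holomorphic functions at complex points.

*Proof.* Let $\mathbf J_j$ be the $2\times d$ total derivative of $a_j$ with respect to $z$. Let $\mathbf J$ be the matrix obtained by stacking these.

Given a direction $\dot z$, we compute $\mathbf J\dot z=(\dot a_j)_j$ in order. Each $\dot a_j$ is a fixed linear function of $\dot z,\dot v_1,\dots,\dot v_{j-1}$, and $\dot v_j=\nabla\varphi_j\cdot\dot a_j$. By Lemma 1(a), this is a network with $2s$ weights, namely the partial derivatives of the gates. Its fixed matrices depend only on $w$.

By the chain rule,
$$\nabla^2v_j=\mathbf J_j^T(\nabla^2\varphi_j)\mathbf J_j+\sum_{i<j}c_{ji}\nabla^2v_i$$
for some scalars $c_{ji}$, and
$$\nabla^2[h_j(v_j)]=h_j''\,\mathbf J_j^T\nabla\varphi_j\nabla\varphi_j^T\mathbf J_j+h_j'\,\nabla^2v_j.$$
By induction, $\nabla^2\Psi=\mathbf J^T\mathbf{WJ}$ for some block diagonal $\mathbf W$ with $s$ blocks of size $2\times2$.

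Treat the $4s$ entries of these blocks as weights. By Lemma 1(b), $\mathbf J^T\mathbf{WJ}$ is a value of a network with $2s+4s+2s$ weights. That network vanishes at $\theta=0$, so Lemma 1(c) applies. $\square$

A *cell* with wiring $w$ is specified by definable $C^2$ gates $\varphi_j$ with open domains $\Omega_j$, and by sets $I_j\subseteq\mathbb R$. Each $I_j$ is a point or an open, possibly unbounded, interval. We require the following guard condition:

> If $v_i(z)$ is defined and lies in $I_i$ for all $i<j$, then $a_j\in\Omega_j$.

The cell is the set $S=\{z:v_j(z)\in I_j\text{ for all }j\}$.

**Lemma 4.** If a cell with wiring $w$ exposes $L$, then $\Pi_L\in\mathcal F_w$.

*Proof.* Let $S$ be the cell, and let $O,Q,p$ be as in Definition 4. After shrinking, we may take $Q$ axis-parallel. Put
$$S'=S\cap O=S\cap\overline O,\qquad g(z)=\tfrac12|z-p(z)|^2,\qquad R=2+\max_Qg.$$

*Step 1: barrier and penalty.* Let $U$ be the open set on which all the $v_j$ are defined and $v_j\in I_j$ for every open $I_j$. On $U$ define
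$$F=\sum_{I_j\text{ open}}\ \sum_{b\text{ a finite endpoint of }I_j}(v_j-b)^{-2},\qquad \Phi=\sum_{I_j=\{b\}}(v_j-b)^2.$$
Both functions are nonnegative, definable and $C^2$. Moreover, $S=\{y\in U:\Phi(y)=0\}$.

For $\lambda>0$, we claim that
$$K_\lambda=\{y\in S':\tfrac12\operatorname{dist}(y,Q)^2+\lambda F(y)\le R\}$$
is compact. It is bounded, so let $y_k\in K_\lambda$ converge to $y$.

Suppose that $v_i(y)=\lim_kv_i(y_k)\in I_i$ for all $i<j$. The guard condition makes $v_j$ defined and continuous at $y$, so $v_j(y)\in\overline{I_j}$. If $I_j$ is open, the bound on $F(y_k)$ excludes its endpoints. By induction, $y\in S$. Also $y\in\overline O$, and the defining inequality passes to the limit. Hence $y\in K_\lambda$.

*Step 2: approximating the nearest-point map.* Fix $\delta>0$. By compactness and uniqueness of nearest points, there is $\eta\in(0,1)$ such that
$$z\in Q,\quad y\in\overline{S'},\quad\tfrac12|z-y|^2\le g(z)+2\eta\quad\Longrightarrow\quad|y-p(z)|<\delta.\tag{4}$$

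The set $p(Q)$ is compact and lies in $\overline{S'}$. So there is a finite $Y\subset S'$ such that every $z\in Q$ has some $y_z\in Y$ with $\frac12|z-y_z|^2\le g(z)+\eta$. Choose $\lambda>0$ with $\lambda F\le\eta$ on $Y$. Then every $y_z$ lies in $K_\lambda$.

Choose $\tau>0$ so that the closed $\tau$-neighborhood $K_{\lambda,\tau}$ of $K_\lambda$ lies in $U\cap O$. For $z\in Q$ and $\mu>0$, consider
$$\min_{y\in K_{\lambda,\tau}}\ \tfrac12|z-y|^2+\lambda F(y)+\mu\Phi(y).\tag{5}$$
The minimum is attained. Testing $y_z$ shows that it is at most $g(z)+2\eta$.

We claim that for large $\mu$, every minimizer $y$, for every $z\in Q$, satisfies
$$\operatorname{dist}(y,K_\lambda)<\tau\quad\text{and}\quad|y-p(z)|<\delta.\tag{6}$$
Otherwise, take violating pairs with $\mu\to\infty$ and pass to a limit $(z,y)\in Q\times K_{\lambda,\tau}$. The limit also violates (6). On the other hand, $\Phi(y)=0$, so $y\in S'$, and
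$$\tfrac12|z-y|^2+\lambda F(y)\le g(z)+2\eta\le R.$$
Thus $y\in K_\lambda$, and (4) gives $|y-p(z)|<\delta$. This contradiction proves the claim.

*Step 3: approximating the derivative.* The minimizers of (5) form a single definable family in $(z,\lambda,\tau,\mu)$. The parameters range over all values for which $K_{\lambda,\tau}$ is nonempty and contained in $U\cap O$. This family does not depend on $\delta$.

By (O1), it has a definable selection $q_{\lambda,\tau,\mu}(z)$. Apply (O2) to the coordinates of $q_{\lambda,\tau,\mu}-p$ along all axis-parallel segments crossing $Q$. This gives one constant $K_0$, independent of $\delta$.

Now take the parameters from Step 2 and write $q$ for the selected map. Since $|q-p|<\delta$, each monotone piece has variation at most $2\delta$. If $Q$ has side $b$, Fubini's theorem gives
$$\frac1{\operatorname{vol}Q}\int_Q|\partial_j(q-p)_i|\le\frac{2K_0\delta}{b}\qquad\text{for all }i,j.$$
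By (O3), there is therefore an interior point $z_\delta$ of $Q$ at which $q$ is differentiable and
$$\|Dq(z_\delta)-\Pi_L\|_F\le2d^2K_0\delta/b.\tag{7}$$

*Step 4: identifying the derivative.* The function $\Psi=\lambda F+\mu\Phi$ has the form $\sum_jh_j(v_j)$. By (6), $q(z)$ is an interior minimizer of (5). Hence
$$q(z)+\nabla\Psi(q(z))=z\qquad(z\in Q).$$
Differentiating at $z_\delta$ gives
$$\bigl(\mathbf I+\nabla^2\Psi(q(z_\delta))\bigr)\,Dq(z_\delta)=\mathbf I.$$
By Lemma 3, $Dq(z_\delta)\in\mathcal F_w$. This family is closed, so letting $\delta\to0$ in (7) gives $\Pi_L\in\mathcal F_w$. $\square$

*Proof of Theorem 3.* Regard each test as a gate that copies the tested form, with $I_j$ equal to $(-\infty,0)$, $\{0\}$ or $(0,\infty)$. For all other gates, put $I_j=\mathbb R$. The inputs reaching a given leaf then form a cell, and the guard condition holds by Definition 3. After padding, the cell has $T$ gates. Thus $X$ is a union of at most $3^T$ such cells.

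Let $X$ expose $L$ through $O,Q,p$. As $S$ ranges over these cells, the finitely many closed sets
$$\{z\in Q:p(z)\in\overline{S\cap O}\}$$
cover $Q$. One of them contains a smaller cube. Since $S\subseteq X$, the corresponding cell exposes $L$ on that cube.

By Lemma 4, the $N$ projectors lie in at most $3^T$ families, each with $8T$ weights. By Lemma 2, their graph distances are at least $r/2$. Theorem 1 with $\kappa=64T/r^2$ gives
$$N\le3^T(2+64T/r^2)^{16T}.\qquad\square$$

## S.3 Applications

### S.3.1 Proof of Theorem 4

The number of permutations that differ from a given one in at most $\lfloor n/2\rfloor$ places is at most
$$\binom n{\lfloor n/2\rfloor}\lfloor n/2\rfloor!=\frac{n!}{\lceil n/2\rceil!}.$$
Greedy selection therefore gives a set $\mathcal P$ of permutations, any two differing in at least $n/2$ places, such that
$$\ln|\mathcal P|\ge\ln\bigl(\lceil n/2\rceil!\bigr)=(\tfrac12-o(1))\,n\ln n,\qquad\|\mathbf P_\pi-\mathbf P_\sigma\|_F^2\ge n\tag{8}$$
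for distinct $\pi,\sigma\in\mathcal P$.

By Lemma 2, these permutation matrices have pairwise graph distance at least $\sqrt n/2$. By the same lemma, each is within $\sqrt n/10+\sqrt n/10$ of its approximant in $\mathcal F$. The approximants are thus $\sqrt n/10$-separated.

Apply Theorem 1 with $\kappa=200P/n$. If $P\le n\ln n$, it gives $\ln|\mathcal P|\le(1+o(1))P\ln\ln n$, as required. If $P>n\ln n$, there is nothing to prove. $\square$

### S.3.2 Proof of Theorem 5

Work in $\mathbb R^{2n}$ with coordinates $(x,y)$. Put
$$L_\pi=\{y_{\pi(i)}=x_i\text{ for all }i\},\qquad\Pi_\pi:=\Pi_{L_\pi}=\frac12\begin{pmatrix}\mathbf I&\mathbf P_\pi^T\\ \mathbf P_\pi&\mathbf I\end{pmatrix}.$$
By (8), $\|\Pi_\pi-\Pi_\sigma\|_F^2\ge n/2$ for distinct $\pi,\sigma\in\mathcal P$. We show that the set $X$ of yes-instances of each problem exposes every $L_\pi$.

*Disjointness, and distinctness of $2n$ numbers.* Take
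$$O=\{x_1<y_{\pi(1)}<x_2<y_{\pi(2)}<\dots<x_n<y_{\pi(n)}\}.$$
Then $O\subseteq X$. At every boundary point of $O$, some $x_i$ equals some $y_j$, so $X\cap\partial O=\emptyset$.

Let $Q$ be a small cube about the point with $x_i=4i+1$ and $y_{\pi(i)}=4i-1$. The convex set $\{x_i\le y_{\pi(i)}\text{ for all }i\}$ contains $\overline O$. For $z\in Q$, its nearest point to $z$ is obtained by averaging each pair, and so equals $\Pi_\pi z$. This point lies in $\overline O$. It is therefore the unique nearest point of $\overline O$ as well.

*Set equality.* Near a point of $L_\pi$ with distinct $x_i$, the set $X$ coincides with $L_\pi$. Take $O=\mathbb R^{2n}$ and a small cube about that point.

In all three cases, Theorem 3 and (8) give
$$(\tfrac12-o(1))\,n\ln n\le T\ln3+16\,T\ln(2+128T/n).$$
Either $T>n\ln n$, or the last logarithm is $O(\ln\ln n)$. In both cases $T=\Omega(n\log n/\log\log n)$.

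Finally, a tree for distinctness of $2n+1$ numbers gives one for $2n$ numbers with $O(n)$ extra steps: append the number $1+\sum_iz_i^2$, which exceeds every $z_i$. $\square$

### S.3.3 Proof of Theorem 6

To each leaf we assign one wiring with at most $3T$ gates, as follows.

- Before an analytic gate, insert two gates that copy its arguments.
- Replace a floor node by a gate that copies its argument, followed by a gate that will be a constant.
- Replace a test by a gate that copies the tested form.

We now cover the inputs reaching this leaf by cells with this wiring.

- For an analytic gate, confine the two copies to rational open intervals whose product has compact closure in the gate's domain. Restrict the gate to that product.
- For a floor node, choose an integer $c$. Confine the copy to $\{c\}$ or to $(c,c+1)$, and let the constant gate return $c$.
- For a test, impose the sign prescribed by the path.

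All other sets $I_j$ are $\mathbb R$.

These choices give countably many cells. Each satisfies the guard condition and is definable in the o-minimal structure of restricted analytic functions. Their union is exactly the set of inputs reaching the leaf.

Fix $\pi$, and a relatively open ball in $L_\pi$ on which the $x_i$ are distinct. The ball is covered by countably many accepting cells. One of them, $S$, meets it in positive $n$-dimensional measure. By (O3), $S$ contains a relatively open piece of the ball.

Near a point of that piece, $L_\pi\subseteq S\subseteq X$ and $X$ coincides with $L_\pi$. So $S$ exposes $L_\pi$. By Lemma 4, $\Pi_\pi\in\mathcal F_w$, where $w$ is the wiring of the leaf.

There are at most $3^T$ wirings, and each family has at most $24T$ weights. Theorem 1 gives
$$\ln|\mathcal P|\le T\ln3+48\,T\ln(2+384T/n).$$
The bound follows as in Theorem 5. $\square$

### S.3.4 Proof of Theorem 7

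Consider a circuit with inputs $z_1,\dots,z_d$ and $a$ additions or subtractions, with results $u_1,\dots,u_a$. We may remove all gates that compute the zero function. Each $u_j$ is then a linear combination of two Laurent monomials in $z,u_1,\dots,u_{j-1}$. Each output is a constant times a Laurent monomial in $z$ and $u$.

Call a complex point *regular* if all the $z_i$ and $u_j$ are defined and nonzero there. The regular points form a nonempty Zariski-open set.

Near a regular point, choose branches of $\log z_i$ and $\log u_j$. These are computed by the holomorphic gates $\log\ell$ and $\log(ce^\ell+c'e^{\ell'})$. The wiring $w$ has $s=a+d$ gates and does not depend on the point. The logarithm of each output is a fixed linear combination of the gate values, plus a constant.

*Resultant.* Here $d=2n$. Take $\Psi=-\delta\log\prod_{i,j}(x_i-y_j)$. With $g_{ij}=e_i-e_{n+j}$,
$$\nabla^2\Psi=\delta\sum_{i,j}\frac{g_{ij}g_{ij}^T}{(x_i-y_j)^2}.$$
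By Lemma 3, $(\mathbf I+\nabla^2\Psi)^{-1}\in\mathcal F_w$ at every regular point where the inverse exists. By continuity, this holds wherever the expression is defined.

Set $x_i=i$ and $y_{\pi(i)}=i+\delta$. As $\delta\downarrow0$,
$$\nabla^2\Psi=\frac2\delta(\mathbf I-\Pi_\pi)+O(\delta),\qquad\text{so}\qquad(\mathbf I+\nabla^2\Psi)^{-1}\to\Pi_\pi.$$
Thus one family with $8(a+2n)$ weights contains every $\Pi_\pi$. Theorem 1 and (8) give $a=\Omega(n\log n/\log\log n)$.

*Elementary symmetric polynomials.* Here $d=n$. Let $\mathbf J(x)$ be the Jacobian of the logarithms of these polynomials. As in the proof of Lemma 3, at regular points it is a value of one network with $2(a+n)$ weights.

Choose $x_0$ with distinct coordinates, all of whose permutations are regular. The Jacobian determinant of the elementary symmetric polynomials is $\pm\prod_{i<j}(x_i-x_j)$, so $\mathbf J(x_0)$ is invertible. By symmetry,
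$$\mathbf J(x_0)^{-1}\mathbf J(\mathbf P_\pi x_0)=\mathbf P_\pi^{-1}.$$
Hence one network with $2(a+n)$ weights realizes all permutation matrices, and Theorem 4 completes the proof. $\square$
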